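# When One Square Is Enough: A Short Proof of the Limits on Testing Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who wants to certify that a personalized model helps every demographic group must do so from finitely many samples. Cornelis, Bernárdez, Jeong and Miolane gave a lower bound on the error probability of any such audit, for arbitrary group sizes and benefit distributions. We prove their bound by expanding one square: on a family of hard instances, the average error of any test equals the bound plus a mean square. Other coefficients in the same square give a strictly better bound whenever group sizes differ. We also show that passing from the hypotheses used in their proof to those printed in their statement requires a condition. It holds in their Gaussian and Laplace examples and cannot be dropped in general.

## 1 Introduction

Clinical models often ask for attributes such as age, sex or race. Those who supply them may reasonably expect a better prediction or explanation in return. Checking this is difficult, because $k$ binary attributes divide an audit dataset into $2^k$ groups, and any one of them could be left out of the gain.

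Theorem 5.1 of Cornelis et al. (2025) quantifies this difficulty through a minimax lower bound on the probability of error. It is the basis of their sample size requirements and case studies. We ask: *how little is needed to prove it?*

**Contributions.**

1. We derive the bound, with its exact constants and for arbitrary densities and group sizes, from a single identity. The proof invokes no result from testing theory (Section 4.1, Appendix A.1).
2. From the same identity we obtain a sharper bound, in which a harmonic mean over groups replaces the arithmetic mean (Sections 4.1 and 5).
3. We separate the two versions of the test used by Cornelis et al. and show that they are not always interchangeable (Section 4.2).

## 2 Related Work

**Personalization.** Monteiro Paes et al. (2022) introduced the benefit of personalization and proved a testing lower bound for binary costs and equal group sizes. Cornelis et al. (2025) extended it to general costs and sizes. The hard instances, in which exactly one group is perturbed, come from these works.

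**Existing Proofs.** Cornelis et al. use the classical second moment method (see Baraud, 2002, Section 7.1). Its shortest form known to us is that of Arias-Castro et al. (2008), presented by Addario-Berry et al. (2010, Proposition 3.2 and Section 4.1). It is written for Gaussians but adapts directly, and has four steps:

1. Average the perturbed laws into a mixture.
2. Identify the optimal test against this mixture, whose error is given by a total variation distance.
3. Bound that distance by a chi-square divergence.
4. Compute second moments of likelihood ratios.

We keep the fourth step and replace the other three by the expansion of a square. Cornelis et al. also transfer laws from benefits to data records through an inverse map and two data processing inequalities. Reweighting the records makes this unnecessary.

**Link to Orthogonality Arguments.** Correlating a bounded function with centered likelihood ratios is an established idea. We borrow it from statistical query lower bounds (Blum et al., 1994; Szörényi, 2009; Feldman et al., 2017, Section 2.3), treating the whole audit as one query. In estimation it goes back to Barankin (1949). The square we expand is the one behind the Cauchy–Schwarz and Bessel inequalities. Our contribution is its use as a complete proof of this theorem.

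## 3 Background: Auditing the Benefit of Personalization

Fix a generic model $h_0$, a personalized model $h_p$, and a cost measuring prediction or explanation quality. A record is a triple $(\mathbf X,\mathbf S,\mathbf Y)$, where $\mathbf S\in\{0,1\}^k$ identifies one of $d=2^k$ groups.

**Definition 3.1** (Benefit of personalization; Monteiro Paes et al., 2022). The individual benefit $\mathbf B$ of a record is the cost of $h_0$ on it minus the cost of $h_p$. The benefit of personalization is $\gamma=\min_s\mathbb E[\mathbf B\mid \mathbf S=s]$.

The audit dataset is nonempty and consists of independent records, $m_j$ of them drawn from the law of group $j$.

Densities below are taken with respect to any common measure on $\mathbb R$, so discrete benefits are included. Like Cornelis et al., we need the benefit distribution to come from some data distribution.

**Definition 3.2.** A density $q$ is *attainable* if every group has a law of records under which $\mathbf B$ has density $q$.

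## 4 Testing Personalization with One Square

### 4.1 Limits of Hypothesis Tests

**Hypothesis Tests.** For thresholds $\gamma_0<\gamma_1$, consider
$$H_0:\ \gamma\le\gamma_0,\qquad H_1:\ \gamma\ge\gamma_1 .$$
We identify each hypothesis with its set of dataset laws, and write $H_0',H_1'$ for the sets of their mixtures.

Cornelis et al. state their theorem for the *gain test*, $(\gamma_0,\gamma_1)=(0,\epsilon)$ with $\epsilon>0$. Their Appendix D proves it for the *flipped test*, $(\gamma_0,\gamma_1)=(\epsilon,0)$ with $\epsilon<0$. General thresholds let us treat both together.

**Probability of Error.** A test $\Psi\in\{0,1\}$ is any measurable function of the full dataset, with $\Psi=1$ rejecting $H_0$. Its error on a pair of laws and the minimax error are
$$P_e(\Psi;P,Q)=\tfrac12\big(P(\Psi=1)+Q(\Psi=0)\big),\qquad P_e^*=\inf_\Psi\sup_{P\in H_0',\,Q\in H_1'}P_e(\Psi;P,Q).$$

**Theorem 4.1.** *Let $q$ be an attainable density with mean at least $\gamma_1$, and let $r$ be a density with mean at most $\gamma_0$. Suppose that $c=\mathbb E_r[r(\mathbf B)/q(\mathbf B)]$ is finite. Then there are laws $Q\in H_1$ and $P_1,\dots,P_d\in H_0$ such that the errors $e_j=P_e(\Psi;P_j,Q)$ of every test satisfy*
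$$\frac1d\sum_{j=1}^d e_j\ \ge\ \beta(c):=\frac12\left(1-\frac1{2\sqrt d}\Big[\frac1d\sum_{j=1}^d c^{m_j}-1\Big]^{1/2}\right).\tag{1}$$
*In particular, $P_e^*\ge\beta(c)$. Under these laws $\mathbf B$ has density $q$ in every group, except that under $P_j$ it has density $r$ in group $j$.*

Appendix A.1 contains the whole proof. The left side of (1) is also the error on the pair $(\frac1d\sum_jP_j,\,Q)$, so one pair in $H_0'\times H_1'$ witnesses the bound for all tests. The conclusion persists if the hypotheses are restricted to any model containing these $d+1$ laws. When $c=\infty$ the bound is vacuous.

The theorem of Cornelis et al. follows by substitution (Appendix A.2).

**Corollary 4.2** (Cornelis et al., 2025, Theorem 5.1). *Let $p$ and $p^\epsilon$ be densities with means $0$ and $\epsilon$. The bound*
$$P_e^*\ \ge\ \frac12\left(1-\frac1{2\sqrt d}\left[\frac1d\sum_{j=1}^d\left(\mathbb E_{p^\epsilon}\Big[\frac{p^\epsilon(\mathbf B)}{p(\mathbf B)}\Big]\right)^{m_j}-1\right]^{1/2}\right)\tag{2}$$
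*holds for the flipped test if $p$ is attainable, and for the gain test if the reflected density $b\mapsto p(\epsilon-b)$ is attainable.*

**Unequal Group Sizes.** A single large group can make (1) negative, even when another group is too small to audit. Changing the coefficients in the square removes this weakness (Appendix A.3).

**Corollary 4.3.** *In Theorem 4.1, suppose that every $m_j\ge1$. Then every test satisfies*
$$\sum_{j=1}^d\frac{(1-2e_j)^2}{c^{m_j}-1}\le\frac14,$$
*and consequently*
$$P_e^*\ \ge\ \frac12\left(1-\frac12\Big[\sum_{j=1}^d\frac1{c^{m_j}-1}\Big]^{-1/2}\right).\tag{3}$$
*The right side is at least $\beta(c)$, with equality only when all $m_j$ are equal.*

Thus the advantages $1-2e_j$ of a test over guessing share one budget across the groups. Bound (3) can also be reached by optimizing the mixture weights in the second moment method.

### 4.2 Practical Considerations for the Gain Test

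For the flipped test, Corollary 4.2 covers everything established by the original proof. For the gain test, the range of $\mathbf B$ matters.

**Regression Tasks.** Suppose that $p$ is symmetric and $p^\epsilon$ is its translate, as in the Gaussian and Laplace examples of Cornelis et al. Reflection then exchanges $p$ and $p^\epsilon$, so the condition asks only that $p^\epsilon$ itself be attainable.

For squared prediction loss with real labels, $\mathbf B=(h_0-h_p)(h_0+h_p-2\mathbf Y)$ is affine in $\mathbf Y$. If each group has an input on which the models differ, every density is therefore attainable, and (2) holds for all $p,p^\epsilon$.

**Classification Tasks.** Under 0–1 costs, $\mathbf B\in\{-1,0,1\}$, and reflection leaves this set. The next result, proved in Appendix A.4, shows that (2) usually survives but can fail.

**Proposition 4.4.** *Consider the gain test with $0<\epsilon<1$. Suppose that $\mathbf B\in\{-1,0,1\}$ and that both values $\pm1$ are possible in each group.*

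*(a) Theorem 4.1 applies with $c=1/(1-\epsilon^2)$. Moreover, (2) holds for all $p,p^\epsilon$ on $\{-1,0,1\}$ whose probability of a tie satisfies $p(0)\ge\epsilon^2$.*

*(b) For $p(\pm1)=\frac12$ and $p^\epsilon(\pm1)=\frac{1\pm\epsilon}2$, inequality (2) is false when $d=2$, $m_1=m_2=1$ and $\epsilon=0.95$.*

## 5 Case Study: Unequal Groups in MIMIC-III

The classification audit of Cornelis et al. has four groups, of sizes $8443$, $1146$, $3052$ and $696$. We evaluate both bounds for the gain test, with $c=1/(1-\epsilon^2)$.

| $\epsilon$ | 0.002 | 0.01 | 0.02 | 0.03 |
|---|---|---|---|---|
| Bound (1) | 0.485 | 0.414 | 0.149 | negative |
| Bound (3) | 0.490 | 0.451 | 0.391 | 0.312 |

**Insight: Small groups set the limit.** At their error tolerance of 25%, bound (1) leaves open whether a gain of two percentage points can be tested. Bound (3) shows that even a gain of three points cannot.

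## Concluding Remarks

The lower bound on testing personalization needs only two facts: likelihood ratios of different groups are uncorrelated, and a square is nonnegative.

**Limitations & Future Work.** We give no matching upper bounds. For the gain test and the pair in Proposition 4.4(b), we do not determine whether the constant $1+\epsilon^2$ in (2) is valid for small $\epsilon$. Our replacement $1/(1-\epsilon^2)$ differs from it by less than $2\times10^{-11}$ at the value $\epsilon=0.002$ used by Cornelis et al.

## A Proofs of the Lower Bounds

### A.1 Proof for Theorem 4.1

**Choose the laws.** Let $Q$ be a dataset law under which $\mathbf B$ has density $q$ in every group, so that $Q\in H_1$. Write $\mathbf B_{ji}$ for the benefit of record $i$ in group $j$, and set
$$L_j=\prod_{i=1}^{m_j}\frac{r(\mathbf B_{ji})}{q(\mathbf B_{ji})},\qquad dP_j=L_j\,dQ.$$
Since $c<\infty$, the density $r$ vanishes almost everywhere that $q$ does. The reweighting therefore keeps the records independent, changes the benefit density of group $j$ to $r$, and leaves the other groups unchanged. Hence $P_j\in H_0$.

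Under $Q$, each factor $r/q$ has mean $1$ and second moment $c$, and $c>1$ because $r$ and $q$ have different means. So the $L_j$ are independent, with mean $1$ and variance $v_j=c^{m_j}-1$.

**Expand the square.** Put $\phi=1-2\Psi$. Then $\phi^2=1$ and
$$\mathbb E_Q[\phi\,(L_j-1)]=\mathbb E_{P_j}\phi-\mathbb E_Q\phi=2(1-2e_j).$$
For all real $t_1,\dots,t_d$, it follows that
$$0\le\mathbb E_Q\Big[\Big(\phi-\sum_jt_j(L_j-1)\Big)^2\Big]=1-4\sum_jt_j(1-2e_j)+\sum_jt_j^2v_j.\tag{4}$$
Take every $t_j=V^{-1/2}$, where $V=\sum_jv_j>0$. Then (4) reads $\sum_j(1-2e_j)\le\sqrt V/2$, that is,
$$\frac1d\sum_je_j\ge\frac12\Big(1-\frac{\sqrt V}{2d}\Big)=\beta(c).$$
Some $e_j$ is at least this average, so $P_e^*\ge\beta(c)$. ∎

The same proof covers randomized tests $\Psi\in[0,1]$, since then $\phi^2\le1$.

### A.2 Proof for Corollary 4.2

For the flipped test, apply Theorem 4.1 to $(q,r)=(p,p^\epsilon)$. For the gain test, let $q$ and $r$ be the images of $p$ and $p^\epsilon$ under $b\mapsto\epsilon-b$, reflecting the reference measure as well. Their means are $\epsilon$ and $0$, and this change of variable leaves $c$ unchanged. ∎

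### A.3 Proof for Corollary 4.3

Taking $t_j=2(1-2e_j)/v_j$ in (4) gives $0\le1-4\sum_j(1-2e_j)^2/v_j$, which is the first claim. Some $j$ therefore has $|1-2e_j|\le\frac12(\sum_i1/v_i)^{-1/2}$, which gives (3).

By the inequality between harmonic and arithmetic means, $(\sum_j1/v_j)^{-1}\le V/d^2$, with equality only when all $v_j$ agree. This is the comparison with $\beta(c)$. ∎

### A.4 Proof for Proposition 4.4

**(a)** Take $q(\pm1)=(1\pm\epsilon)/2$ and $r(\pm1)=1/2$. Their means are $\epsilon$ and $0$, and $\mathbb E_r[r/q]=1/(1-\epsilon^2)$.

Now suppose that $p(0)\ge\epsilon^2$ and that $c'=\mathbb E_{p^\epsilon}[p^\epsilon/p]$ is finite. Cauchy–Schwarz gives
$$\epsilon^2=\big(\mathbb E_p[\mathbf B\,(p^\epsilon/p-1)]\big)^2\le(1-p(0))(c'-1)\le(1-\epsilon^2)(c'-1).$$
Hence $c'\ge1/(1-\epsilon^2)$, and (2) follows because $\beta$ is decreasing.

**(b)** Reject $H_0$ exactly when both observed benefits equal $1$. Under $H_0$ some group has nonpositive mean, so its benefit equals $1$ with probability at most $1/2$. Under $H_1$ each benefit equals $1$ with probability at least $\epsilon$, independently.

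The two types of error are thus at most $1/2$ and $1-\epsilon^2$, and these bounds pass to mixtures. At $\epsilon=0.95$,
$$P_e^*\le\tfrac12\big(\tfrac12+1-\epsilon^2\big)<0.30.$$
However, $\mathbb E_{p^\epsilon}[p^\epsilon/p]=1+\epsilon^2$, so the right side of (2) equals $\frac12\big(1-\epsilon/(2\sqrt2)\big)>0.33$. ∎
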